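# An output-sensitive active set method for the latent group lasso penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regularized by the latent group lasso penalty. The groups may overlap arbitrarily and may be exponentially many. They are accessed only through a test that reports one active group at a given point. We give a deterministic, parameter-free algorithm whose objective value, after $O((s/\phi^2)\log(1/\varepsilon))$ tests, exceeds that of any $s$-sparse vector by at most $\varepsilon$. Here the response is normalized, and $\phi$ is the compatibility constant of the design. In particular, a proximal point with $s$ nonzero entries is computed with $O(s\log(1/\varepsilon))$ tests, under no further assumption. These bounds involve neither the dimension, nor the number, size or overlap of the groups, nor a strict complementarity margin. They hold for every absolute norm and extend to approximate tests. In the class of absolute norms the bound for the proximal point is optimal, even among algorithms that are told the support. For general norms no such bound exists.

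**Keywords:** structured sparsity, active set methods, cutting planes, oracle complexity

**AMS Classification:** 65K10, 90C25, 90C60

## 1 Introduction

Sparse models are attractive partly because a small solution ought to be cheap to find. Structured sparsity makes this expectation harder to meet. The latent group lasso [8, 16] selects unions of prescribed groups of variables, and natural families of groups, such as the paths or connected subgraphs of a gene network [8, 12], can be far larger than the set of variables. The usual reduction to disjoint groups keeps one copy of a variable for each group containing it, and is then out of reach.

Villa, Rosasco, Mosci and Verri [22] showed how to avoid the copies. They express the proximity operator through a projection onto an intersection of cylinders, one for each group. This projection shrinks every coordinate, so only the *active* groups matter, namely those whose constraint is violated at the point being projected. Their aim is a cost governed by the selected model, and they expect the number of active groups to settle at the number of selected ones. With overlap it need not. Take the groups $\{1,j\}$, $j=2,\dots,d$, with Euclidean norms and threshold $1$. At $(2,2,0,\dots,0)$ all groups are active, while only $\{1,2\}$ is selected. This leaves the question of how many groups one really has to find, and how to find them.

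Existing answers are of three kinds. Conditional gradient, column generation and working set methods [9, 17, 23, 26] add a most violated group at each step. Their general dimension-free guarantee is $O(1/\varepsilon)$ steps. Cutting plane methods [19, 20] converge linearly, but take a number of steps proportional to the ambient dimension. Finally, linear rates are known under additional structure. They depend on a facial condition number of a polytope [11], on a strict complementarity margin [6], or on error bound constants of the instance [27]. Rates governed by sparsity are available for coordinate dictionaries and the $\ell_1$ norm [18, 24], for special $0/1$ polytopes [7] and, closest in spirit, for submodular minimization [3]. For nested groups the proximity operator has a finite algorithm [25].

We prove that the size of the support replaces the dimension in the cutting plane bound, for every family of groups. About $s\log(1/\varepsilon)$ active groups suffice to compute a proximal point with $s$ nonzero entries, and an adversary may choose which active group is reported at each step. The same holds for the regression problem, with a factor depending on the original, non-replicated design. The minimizer need not be sparse, since the algorithm competes with all sparse vectors at once. To our knowledge, no linear rate depending only on sparsity and the design was previously known for arbitrary overlaps.

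The method has two ingredients. The first is to soft-threshold a vector before testing it. This amounts to adding a small $\ell_1$ penalty, which makes the dual feasible set thick in all but $s$ directions. The penalty is then driven to zero, as in homotopy methods [24] and path-following cutting plane methods [13]. The second is a rule for choosing test points that pays a logarithm only for the thin directions, without knowing which they are. It is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19]. Its objective is a relative entropy between Gaussians, which is also used, with constraints of the same form, in confidence-weighted learning [4].

Section 2 describes the problem and the test. Section 3 presents the algorithm, and the main result, Theorem 1, is proved in Subsection 3.4. Section 4 contains the lower bounds and Section 5 discusses limitations. The Appendix bounds the work done between tests.

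**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its unit ball in $\mathbb R^n$. The exponents $p$ and $q$ are conjugate. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $\mathrm{soft}_\gamma(v)_j=\mathrm{sign}(v_j)(|v_j|-\gamma)_+$, with $\mathrm{sign}(0)=0$. Logarithms are natural. The letters $C,c$ denote positive absolute constants, which may change from line to line.

## 2 Group-wise selection through an active group test

We consider the problem
$$
\min_{x\in\mathbb R^d}\ \mathcal E(x),\qquad \mathcal E(x)=\tfrac12\|\Psi x-y\|^2+\tau\,\Omega(x), \tag{1}
$$
where $\tau>0$, $0\ne y\in\mathbb R^n$, and the columns of $\Psi$ have norm at most $1$. This normalization can always be reached by rescaling. For $p\in(1,\infty]$ and a family $\mathcal G$ covering $\{1,\dots,d\}$, the latent group lasso penalty is
$$
\Omega_p^{\mathcal G}(x)=\min\Big\{\sum_{G\in\mathcal G}\|v^G\|_p:\ \operatorname{supp}v^G\subseteq G,\ \sum_{G}v^G=x\Big\}.
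$$
Its dual unit ball is $\{u:\|u_G\|_q\le1\text{ for all }G\in\mathcal G\}$; see [22, Lemma 1]. A group is *active* at $u$ if $\|u_G\|_q>\tau$.

The only property of the penalty that we use is that it is an *absolute* norm: $\Omega(x)\le\Omega(x')$ whenever $|x_j|\le|x'_j|$ for all $j$. From now on $\Omega$ is any absolute norm and $K$ is its dual unit ball. Weighted groups, sums of overlapping group norms and sorted $\ell_1$ norms are therefore included.

**Definition 1.** A *test with factor* $\alpha\ge1$ takes $u\in\mathbb R^d$ and does one of the following.

- It *accepts*, which is allowed only if $u\in\alpha\tau K$.
- It *rejects*, and returns an *atom* $g$ with $\Omega(g)\le1$ and $\langle g,u\rangle>\tau$.

The test is *exact* if $\alpha=1$.

For $\Omega_p^{\mathcal G}$, an exact test only has to find one active group $G$, or report that there is none. The atom is a vector supported on $G$ with $\|g\|_p=1$ and $\langle g,u\rangle=\|u_G\|_q$.

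**Example 1.** If the groups are listed, an exact test costs $O(\sum_G|G|)$ operations. If they are the paths with at most $b$ vertices in a directed acyclic graph, there may be exponentially many. Dynamic programming with vertex weights $|u_j|^q$ still gives an exact test, in time $O(b)$ times the size of the graph.

**Example 2.** If the groups are the connected sets of at most $b$ vertices in a graph, exact testing is NP-hard. A group of at least one sixth of the maximum weight can be found in polynomial time, by the algorithm for the unrooted budget problem in [10]. Rejecting when this group is active, and accepting otherwise, gives a test with factor $6^{1/q}$.

The design enters through the compatibility constant of lasso theory [21]. For a nonempty set $S$ of $s$ variables, it is
$$
\phi(S)=\inf\Big\{\frac{\sqrt s\,\|\Psi x\|}{\|x_S\|_1}:\ x_S\neq0,\ \|x_{S^c}\|_1\le2\|x_S\|_1\Big\}.
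$$
It does not depend on the groups. Some sign vector supported on $S$ has $\|\Psi x\|^2\le s$, as one sees by averaging over the signs. Hence $\phi(S)\le1$. Equality holds when $\Psi$ is the identity.

## 3 An output-sensitive algorithm

### 3.1 Working sets

Let $\mathcal A$ be a finite set of atoms. The *restricted problem* is
$$
\min_{\lambda\ge0}\ \tfrac12\Big\|\Psi\sum_{g\in\mathcal A}\lambda_g\,g-y\Big\|^2+\tau\sum_{g\in\mathcal A}\lambda_g. \tag{2}
$$
A solution defines $x(\mathcal A)=\sum_g\lambda_g g$. For the latent group lasso, this vector comes with a decomposition over at most $|\mathcal A|$ groups. For $\gamma\ge0$, set
$$
f(\theta)=\tfrac12\|\theta-y\|^2,\qquad
P_\gamma(\mathcal A)=\{\theta\in\mathbb R^n:\ \langle\Psi g,\theta\rangle\le\tau+\gamma\|g\|_1\ \text{ for all }g\in\mathcal A\}.
$$
We omit $\mathcal A$ when it is clear. By quadratic programming duality, the value of (2) is $\frac12\|y\|^2-\min_{P_0}f$. Since $\Omega(x(\mathcal A))\le\sum_g\lambda_g$,
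$$
\mathcal E(x(\mathcal A))\le\tfrac12\|y\|^2-\min_{P_0(\mathcal A)}f. \tag{3}
$$
For $\gamma,\gamma',t\ge0$, the definition gives
$$
\tfrac12P_\gamma+\tfrac12P_{\gamma'}\subseteq P_{(\gamma+\gamma')/2},\qquad
P_\gamma+t\xi\subseteq P_{\gamma+t}\quad\text{if }\|\Psi^T\xi\|_\infty\le1. \tag{4}
$$
The second inclusion applies to every $\xi\in\mathbb B$. As $0\in P_0$, we have $\gamma\mathbb B\subseteq P_\gamma$.

The next lemma shows that one test separates a point from the relaxed constraints. Like the active set lemma of [22], it rests on coordinatewise shrinkage. It is the only place where $\Omega$ has to be absolute.

**Lemma 1.** *Suppose that the test rejects $u=\mathrm{soft}_\gamma(\Psi^Tm)$ and returns $g$. Put $\tilde g_j=|g_j|\,\mathrm{sign}(u_j)$. Then $\Omega(\tilde g)\le1$ and $m\notin P_\gamma(\{\tilde g\})$.*

*Proof.* We have $|\tilde g_j|\le|g_j|$, so $\Omega(\tilde g)\le1$. Also $\langle\tilde g,u\rangle\ge\langle g,u\rangle>\tau$. On the support of $\tilde g$ we have $(\Psi^Tm)_j=u_j+\gamma\,\mathrm{sign}(u_j)$. Therefore
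$$
\langle\Psi\tilde g,m\rangle=\langle\tilde g,u\rangle+\gamma\|\tilde g\|_1>\tau+\gamma\|\tilde g\|_1.\qquad\square
$$

### 3.2 Choosing the point to be tested

The ellipsoid of *scale* $\sigma>0$, *center* $m$ and *shape* $\Sigma\succ0$ is $m+\sigma\Sigma^{1/2}\mathbb B$. Its *cost* is
$$
V_\sigma(m,\Sigma)=\frac{2f(m)}{\sigma^2}+\Delta(\Sigma),\qquad \Delta(\Sigma)=\operatorname{tr}\Sigma-n-\log\det\Sigma .
$$
Thus $\Delta(\Sigma)$ is the sum of $\psi(\lambda)=\lambda-1-\log\lambda\ge0$ over the eigenvalues of $\Sigma$. A semi-axis of length $\sigma$ costs nothing, which is why the dimension will not appear. For a closed convex set $P$, let $V_\sigma(P)$ be the infimum of the costs of the ellipsoids contained in $P$.

**Lemma 2.** *Let $E\subseteq P$ be an ellipsoid with center $m$ and cost at most $V_\sigma(P)+\frac1{12}$. If $P'\subseteq P$ is closed and convex and $m\notin P'$, then $V_\sigma(P')\ge V_\sigma(P)+\frac1{10}$.*

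To see what this gives, suppose that all cuts preserve an ellipsoid centered at distance $R$ from $y$, with $s$ semi-axes equal to $t\sigma\le\sigma$ and the others equal to $\sigma$. Then there are at most $10(R^2/\sigma^2+2s\log(1/t))$ cuts. This is the sum of a perceptron bound [15] and an $s$-dimensional cutting plane bound. As in [19], the proof fits a better ellipsoid into the convex hull of two given ones.

*Proof.* By rescaling, assume $\sigma=1$. Let $\Sigma$ be the shape of $E$, and let $E'\subseteq P'$ be any ellipsoid, with center $m'$ and shape $\Sigma'$. Put
$$
L=\Sigma^{1/2},\qquad T=(L^{-1}\Sigma'L^{-1})^{1/2},\qquad v=L^{-1}(m'-m).
$$
The map $\theta\mapsto L^{-1}(\theta-m)$ sends $E$ to $\mathbb B$ and $E'$ to $v+T\mathbb B$. Since $m\notin E'$, we have $\|T^{-1}v\|>1$. We claim that the convex hull of these two images contains $v/2+M^{1/2}\mathbb B$, where
$$
M=T+\tfrac18\big((I-T)^2+vv^T\big).
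$$

Fix $a\in\mathbb R^n$ and let $\beta=\langle a,v\rangle/2$. The support function of the hull, translated by $-v/2$, takes at $a$ the value
$$
\mu=\max\{\|a\|-\beta,\ \|Ta\|+\beta\}.
$$
First, $\mu\ge\frac12\|(I+T)a\|$, so $\mu^2\ge a^T(T+\frac14(I-T)^2)a$. Second, $(\mu+\beta)(\mu-\beta)\ge\|a\|\|Ta\|\ge a^TTa$, so $\mu^2\ge a^T(T+\frac14vv^T)a$. Averaging gives $\mu^2\ge a^TMa$, which proves the claim.

Hence $P$ contains the ellipsoid with center $\bar m=(m+m')/2$ and shape $\bar\Sigma=LML$. Using $T+\frac18(I-T)^2\preceq\frac12(I+T^2)$, we find
$$
\begin{aligned}
\|\bar m-y\|^2&=\tfrac12\big(\|m-y\|^2+\|m'-y\|^2\big)-\tfrac14\|m-m'\|^2,\\
\operatorname{tr}\bar\Sigma&\le\tfrac12(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')+\tfrac18\|m-m'\|^2,\\
\log\det\bar\Sigma&=\tfrac12(\log\det\Sigma+\log\det\Sigma')+\log\det(I+J),
\end{aligned}
$$
where $J=\frac18T^{-1/2}((I-T)^2+vv^T)T^{-1/2}\succeq0$.

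Let $t$ be the smallest eigenvalue of $T$. Then $v^TT^{-1}v\ge t\|T^{-1}v\|^2\ge t$, and so
$$
\operatorname{tr}J\ge\frac18\Big(\frac{(1-t)^2}{t}+t\Big)\ge\frac{2\sqrt2-2}{8}>\frac1{10}.
$$
Since $\det(I+J)\ge1+\operatorname{tr}J$,
$$
V_1(P)\le V_1(\bar m,\bar\Sigma)\le\tfrac12\big(V_1(m,\Sigma)+V_1(m',\Sigma')\big)-\log1.1 .
$$
Therefore $V_1(m',\Sigma')\ge V_1(P)+2\log1.1-\frac1{12}\ge V_1(P)+\frac1{10}$. $\square$

We can now state the method.

> **Algorithm 1.** *Active set method with thresholded tests*
>
> **Given:** $\Psi$, $y$, $\tau$ and a test.
>
> **Initialize:** $\gamma=\|y\|$, $\mathcal A=\emptyset$.
>
> **For** $k=1,2,\dots$
>
> 1. Let $\sigma=\gamma/8$. Find an ellipsoid in $P_\gamma(\mathcal A)$ of cost at most $V_\sigma(P_\gamma(\mathcal A))+\frac1{12}$, and let $m$ be its center.
> 2. Apply the test to $u=\mathrm{soft}_\gamma(\Psi^Tm)$.
> 3. If it accepts, replace $\gamma$ by $\gamma/2$. Otherwise add the atom $\tilde g$ of Lemma 1 to $\mathcal A$.
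> 4. Set $\mathcal A_k=\mathcal A$.
>
> **Return**, when stopped, $x^k=x(\mathcal A_k)$.

The Appendix shows that step 1 is a convex problem with $O(k^2)$ variables. Iteration $k$ requires one test, at most one product with each of $\Psi$ and $\Psi^T$, and $O(d+nk)+k^{O(1)}$ further operations. Problem (2) has at most $k$ variables and is solved only once.

### 3.3 The role of sparsity

Fix a vector $\bar x\in\mathbb R^d$ and a nonempty set $S$ with $\phi(S)>0$. The algorithm knows neither. Put
$$
s=|S|,\qquad N=\frac{s}{\phi(S)^2}\ge s,\qquad \rho=\|\bar x_{S^c}\|_1.
$$
Let $W$ be the span of the columns of $\Psi$ indexed by $S$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. The next lemma says that increasing $\gamma$ makes room for a disc of codimension at most $s$.

**Lemma 3.** *There is $h\in\mathbb R^n$ such that $\|h\|^2\le N$, $\langle\Psi^Th,\bar x\rangle\ge\|\bar x\|_1-\frac32\rho$, and, for every working set and all $\gamma,t\ge0$,*
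$$
P_\gamma+th+\tfrac t2\,\Pi\mathbb B\subseteq P_{\gamma+t}. \tag{5}
$$

*Proof.* For every $x$,
$$
\langle\mathrm{sign}(\bar x_S),x\rangle\le\|x_S\|_1\le\sqrt N\|\Psi x\|+\tfrac12\|x_{S^c}\|_1.
$$
Indeed, the first term on the right suffices when $\|x_{S^c}\|_1\le2\|x_S\|_1$, and the second suffices otherwise. The right side is the support function of the compact convex set
$$
\sqrt N\,\Psi^T\mathbb B+\{v:\ v_S=0,\ \|v\|_\infty\le\tfrac12\},
$$
so this set contains $\mathrm{sign}(\bar x_S)$. We obtain $h$ with $\|h\|^2\le N$ such that $(\Psi^Th)_j=\mathrm{sign}(\bar x_j)$ on $S$ and $|(\Psi^Th)_j|\le\frac12$ off $S$. This gives the first two assertions.

If $\zeta\in\frac12\Pi\mathbb B$, then $\Psi^T\zeta$ vanishes on $S$ and is bounded by $\frac12$ elsewhere. Thus $\|\Psi^T(h+\zeta)\|_\infty\le1$, and (5) follows from (4). $\square$

Halving an ellipsoid normally changes its log-volume by an amount proportional to $n$. The disc restores all but $s$ of its axes.

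**Lemma 4.** *Let $\sigma=\gamma/8$ and $\gamma/4\le t\le\gamma$. Suppose that $P_{\gamma-t}$ contains an ellipsoid of scale $\sigma/2$, center $m'$ and shape $\Sigma'$. Then $P_\gamma$ contains an ellipsoid of scale $\sigma$, center $m'+th$ and shape $\Sigma''$, with*
$$
\Delta(\Sigma'')\le\Delta(\Sigma')+s\log4.
$$

*Proof.* Since $t/2\ge\sigma$, (5) shows that $P_\gamma$ contains
$$
m'+th+\tfrac\sigma2(\Sigma')^{1/2}\mathbb B+\sigma\Pi\mathbb B.
$$
Comparing support functions, this set contains the ellipsoid of scale $\sigma$, center $m'+th$ and shape $\Sigma'/4+\Pi$. Define $\Sigma''$ by lowering to $1$ all larger eigenvalues of this shape, which only shrinks the ellipsoid.

Because $\Sigma'/4+\Pi\succeq\Pi$, at most $s$ eigenvalues of $\Sigma''$ are below $1$. If the $i$-th smallest, $\lambda''_i$, is one of them, then $\lambda''_i\ge\lambda'_i/4$, where $\lambda_i'$ is the $i$-th smallest eigenvalue of $\Sigma'$. As $\psi$ decreases on $(0,1]$,
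$$
\psi(\lambda''_i)\le\psi(\lambda'_i/4)\le\psi(\lambda'_i)+\log4.
$$
Summing over these indices, and using $\psi(1)=0$ and $\psi\ge0$, proves the lemma. $\square$

### 3.4 Convergence analysis

**Theorem 1.** *Run Algorithm 1 for an absolute norm $\Omega$, using a test with factor $\alpha$. Let $\bar x\in\mathbb R^d$, let $S$ be nonempty with $\phi(S)>0$, and let $0<\varepsilon\le\frac12\|y\|^2$. Then*
$$
\mathcal E(x^k)\le\tfrac12\|\Psi\bar x-y\|^2+\alpha\tau\,\Omega(\bar x)+\varepsilon \tag{6}
$$
*for every*
$$
k\ \ge\ C\left(\frac{|S|}{\phi(S)^2}\,\log\frac{\|y\|^2}{\varepsilon}+\frac{\|\bar x_{S^c}\|_1^2}{\varepsilon}\right), \tag{7}
$$
*where $C$ is an absolute constant.*

A single run satisfies this for all $\bar x$, $S$ and $\varepsilon$. With an exact test, the right side of (6) is $\mathcal E(\bar x)+\varepsilon$. Taking for $\bar x$ a minimizer and for $S$ its support gives linear convergence. In a statistical model one may instead take the true coefficient vector. Then (6) is the usual basic inequality from which risk bounds are derived, and it is reached whether or not the exact minimizer is sparse.

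The proof uses a potential. Each rejection raises it by a constant. When $\rho=0$, each acceptance lowers it by only $O(N)$, so the cuts made for one value of $\gamma$ keep their worth for the later ones.

*Proof.* We keep the notation of Subsection 3.3. Fix $k$, let $\hat\theta$ be the projection of $y$ onto $P_0(\mathcal A_k)$, and put
$$
\Gamma=\tfrac12\|y\|^2-f(\hat\theta)-\tfrac12\|\Psi\bar x-y\|^2-\alpha\tau\Omega(\bar x).
$$
By (3), it suffices to assume $\Gamma>\varepsilon$ and to bound $k$ from above by an expression of the form (7).

Every working set $\mathcal A$ in the first $k$ iterations is contained in $\mathcal A_k$, so $\hat\theta\in P_0(\mathcal A)$. Also $\|\hat\theta-y\|\le\|y\|$, since $0\in P_0(\mathcal A_k)$. With $\sigma=\gamma/8$, define
$$
\theta_\gamma=\hat\theta+\gamma h,\qquad
\delta_\gamma=6N\gamma^2+3\rho\gamma,\qquad
Z(\gamma,\mathcal A)=V_\sigma(P_\gamma(\mathcal A))-\frac{2f(\theta_\gamma)}{\sigma^2}.
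$$
By (5), $\theta_\gamma\in P_\gamma(\mathcal A)$. By Lemmas 1 and 2, each rejection increases $Z$ by at least $\frac1{10}$.

*Step 1: what an acceptance certifies.* Suppose that one of the first $k$ tests accepts, with parameter $\gamma$ and an ellipsoid of center $m$ and shape $\Sigma$. Let $Q=P_{\gamma/2}+\frac\gamma2h$, a convex set containing $\theta_\gamma$. We show that
$$
f(\theta)-f(\theta_\gamma)\ge2\Gamma-\delta_\gamma\qquad\text{for all }\theta\in Q. \tag{8}
$$

Take $\theta\in Q$. The average of the current ellipsoid and the point $\theta-\frac\gamma2h$ is an ellipsoid of scale $\sigma/2$ and shape $\Sigma$. By (4), it lies in $P_{3\gamma/4}$. Lemma 4 with $t=\gamma/4$ turns it into an ellipsoid in $P_\gamma$ centered at $(m+\theta)/2$. The current ellipsoid is nearly optimal, so
$$
\frac{2f(m)}{\sigma^2}\le\frac{2f((m+\theta)/2)}{\sigma^2}+s\log4+\frac1{12}.
$$
Now $s\log4+\frac1{12}\le2N$ and $2f((m+\theta)/2)=f(m)+f(\theta)-\frac14\|m-\theta\|^2$. Hence
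$$
f(\theta)-f(m)\ge\tfrac14\|m-\theta\|^2-\tfrac1{32}N\gamma^2\qquad(\theta\in Q). \tag{9}
$$

Since the test accepted, $\langle\Psi^Tm,\bar x\rangle\le\alpha\tau\Omega(\bar x)+\gamma\|\bar x\|_1$. Put $\bar\theta=y-\Psi\bar x$. Expanding the squares gives
$$
\begin{aligned}
f(m)&=\tfrac12\|m-\bar\theta\|^2-\langle m,\Psi\bar x\rangle+\tfrac12\|y\|^2-\tfrac12\|\bar\theta\|^2\\
&\ge f(\hat\theta)+\Gamma+\tfrac12\|m-\bar\theta\|^2-\gamma\|\bar x\|_1 .
\end{aligned}
$$
By convexity of $f$ and Lemma 3,
$$
f(\hat\theta)\ge f(\theta_\gamma)-\gamma\langle h,\theta_\gamma-y\rangle
\ge f(\theta_\gamma)-\gamma\langle h,\theta_\gamma-\bar\theta\rangle+\gamma\|\bar x\|_1-\tfrac32\rho\gamma.
$$
Moreover,
$$
\begin{aligned}
\gamma\langle h,\theta_\gamma-\bar\theta\rangle
&\le\gamma\sqrt N\big(\|m-\theta_\gamma\|+\|m-\bar\theta\|\big)\\
&\le\tfrac18\|m-\theta_\gamma\|^2+\tfrac12\|m-\bar\theta\|^2+\tfrac52N\gamma^2 .
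\end{aligned}
$$
The last three displays yield
$$
f(m)-f(\theta_\gamma)\ge\Gamma-\tfrac18\|m-\theta_\gamma\|^2-\tfrac52N\gamma^2-\tfrac32\rho\gamma. \tag{10}
$$
Adding (9) at $\theta$, (9) at $\theta_\gamma$, and twice (10) proves (8). In particular, the choice $\theta=\theta_\gamma$ gives
$$
\Gamma\le\delta_\gamma/2. \tag{11}
$$

*Step 2: the loss at an acceptance.* In the same situation, we show that
$$
Z(\gamma/2,\mathcal A)\ge Z(\gamma,\mathcal A)-900\,\delta_\gamma/\gamma^2. \tag{12}
$$
Take any ellipsoid of scale $\sigma/2$ in $P_{\gamma/2}$, with center $\theta_{\gamma/2}+w$ and shape $\Sigma'$. Put
$$
e=f(\theta_\gamma+w)-f(\theta_\gamma),\qquad
e'=f(\theta_{\gamma/2}+w)-f(\theta_{\gamma/2})=e-\tfrac\gamma2\langle h,w\rangle.
$$
Both $\theta_\gamma$ and $\theta_\gamma+w$ belong to $Q$. Applying (8) to their midpoint, and using $\Gamma>0$, gives $\frac12e-\frac18\|w\|^2\ge-\delta_\gamma$. Consequently
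$$
\begin{aligned}
e-4e'=-3e+2\gamma\langle h,w\rangle
&\le6\delta_\gamma-\tfrac34\|w\|^2+2\gamma\sqrt N\|w\|\\
&\le6\delta_\gamma+\tfrac43N\gamma^2\le7\delta_\gamma .
\end{aligned}
$$
Lemma 4 with $t=\gamma/2$ now gives
$$
Z(\gamma,\mathcal A)\le\frac{2e}{\sigma^2}+\Delta(\Sigma')+2N
\le\Big[\frac{2e'}{(\sigma/2)^2}+\Delta(\Sigma')\Big]+\frac{896\,\delta_\gamma}{\gamma^2}+2N.
$$
The infimum of the bracket is $Z(\gamma/2,\mathcal A)$, and $2N\le\delta_\gamma/\gamma^2$. This proves (12).

*Step 3: the range of the potential.* Costs are nonnegative, and $\|\theta_\gamma-y\|\le\|y\|+\gamma\sqrt N$. Thus
$$
Z(\gamma,\mathcal A)\ge-64\big(\|y\|/\gamma+\sqrt N\big)^2. \tag{13}
$$
For an upper bound, take $0<t\le\frac12$. By (4) and (5), $P_\gamma$ contains
$$
\theta_{(1-t)\gamma}+\tfrac12(1-t)\gamma\,\Pi\mathbb B+t\gamma\,\mathbb B.
$$
It therefore contains the ellipsoid of scale $\sigma$, center $\theta_{(1-t)\gamma}$ and shape $\Pi+t^2(I-\Pi)$. This shape has $\Delta\le2s\log(1/t)$. Furthermore,
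$$
f(\theta_{(1-t)\gamma})-f(\theta_\gamma)\le t\gamma\langle h,y-\hat\theta\rangle\le t\gamma\sqrt N\|y\|.
$$
It follows that
$$
Z(\gamma,\mathcal A)\le128\,t\sqrt N\,\|y\|/\gamma+2s\log(1/t). \tag{14}
$$

*Step 4: counting the tests.* Say that the algorithm is at *level* $\ell$ when $\gamma=\gamma_\ell:=2^{-\ell}\|y\|$. Let $\ell_0$ be the integer with $\sqrt N\le2^{\ell_0}<2\sqrt N$. Let $\ell_1$ be the first level with
$$
\gamma_{\ell_1}\le\bar\gamma:=\min\Big\{\sqrt{\frac{\varepsilon}{6N}},\ \frac{\varepsilon}{3\rho}\Big\},
$$
where the second entry is omitted if $\rho=0$. Since $\varepsilon\le\frac12\|y\|^2$, we have $\ell_1>\ell_0$ and $\gamma_{\ell_1}>\bar\gamma/2$. At level $\ell_1$ we have $\delta_\gamma\le2\varepsilon<2\Gamma$, so (11) excludes an acceptance. During the first $k$ iterations the level thus never exceeds $\ell_1$, and there are at most $\ell_1$ acceptances.

At level $\ell$, the inclusion $\sigma\mathbb B\subseteq P_\gamma$ gives $0\le V_\sigma(P_\gamma)\le64\cdot4^\ell$. Hence at most $640\cdot4^\ell$ rejections occur there. The levels below $\ell_0$ therefore account for at most $CN$ tests. If level $\ell_0$ is not reached, we are done.

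Otherwise, let $\ell\in[\ell_0,\ell_1]$ be the level after $k$ iterations, and let $r$ be the number of rejections at levels $\ell_0,\dots,\ell$. When level $\ell_0$ begins, (13) gives $Z\ge-576N$. After iteration $k$, (14) with $t=2^{-(\ell-\ell_0+1)}$ gives $Z\le128N+2N(\ell-\ell_0+1)$. By (12),
$$
\frac r{10}\le704N+2N(\ell-\ell_0+1)+900\sum_{i=\ell_0}^{\ell-1}\Big(6N+\frac{3\rho}{\gamma_i}\Big).
$$
Summing the geometric series and adding the remaining tests, we obtain
$$
k\le C\big(N(\ell_1-\ell_0+1)+\rho/\bar\gamma\big).
$$
Finally, $\rho/\bar\gamma\le C(N+\rho^2/\varepsilon)$, and
$$
2^{\ell_1-\ell_0}\le\frac{2\|y\|}{\sqrt N\,\bar\gamma}\le\frac{6\|y\|}{\sqrt\varepsilon}\Big(1+\frac{\rho^2}{N\varepsilon}\Big)^{1/2}.
$$
Using $\log(1+a)\le a$ and $\|y\|^2/\varepsilon\ge2$, we conclude that
$$
k\le C\big(N\log(\|y\|^2/\varepsilon)+\rho^2/\varepsilon\big).\qquad\square
$$

The proof of (11) does not use the assumption $\Gamma>\varepsilon$, so it also supplies a stopping rule. To compete with all vectors supported on sets with $|S|/\phi(S)^2\le N_0$, stop at the first acceptance for which $3N_0\gamma^2\le\varepsilon$.

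### 3.5 Computing the proximity operator

The proximal point $x^*=\mathrm{prox}_{\tau\Omega}(z)$ is the solution of (1) with $\Psi=I$ and $y=z$. In this case $\phi=1$, and no assumption remains. Let $\rho_s$ be the $\ell_1$ norm of $x^*$ after its $s$ largest entries in absolute value have been removed.

**Corollary 1.** *Let $\Omega$ be an absolute norm with an exact test, let $1\le s\le d$, and let $0<\varepsilon\le\frac12$. After $k\ge Cs\log(1/\varepsilon)$ tests,*
$$
\|x^k-x^*\|\le\max\{\varepsilon\|z\|,\ \rho_s/\sqrt s\}.
$$
*In particular, the error is at most $\varepsilon\|z\|$ if $x^*$ has at most $s$ nonzero entries.*

*Proof.* Put $\varepsilon'=\frac12\max\{\varepsilon^2\|z\|^2,\rho_s^2/s\}$. By strong convexity, it suffices to show $\mathcal E(x^k)-\mathcal E(x^*)\le\varepsilon'$. If $\varepsilon'>\frac12\|z\|^2$, this follows from (3). Otherwise apply Theorem 1 with tolerance $\varepsilon'$, with $\bar x=x^*$, and with $S$ indexing its $s$ largest entries. $\square$

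Theorem 1 can also be used with other losses, by the averaging device of [1]. Let $F$ be convex with $L$-Lipschitz gradient. Suppose that $F+\tau\Omega$ has an $s$-sparse minimizer $x^\dagger$, and that its optimality gap satisfies $\mathrm{gap}(x)\ge\frac\mu2\|x-x^\dagger\|^2$ with $0<\mu\le L$. Put $\eta=\mu/(2L)$. At a point $x$, the function
$$
v\mapsto\langle\nabla F(x),v-x\rangle+\tfrac{\eta L}2\|v-x\|^2+\tau\Omega(v)
$$
is a proximal objective, up to a factor and an additive constant. With an exact test, Theorem 1 provides a point $v$ whose value exceeds that of $x^\dagger$ by at most $\varepsilon$, even if the exact proximal point is dense. Smoothness and convexity then give
$$
\mathrm{gap}\big((1-\eta)x+\eta v\big)\le(1-\eta)\,\mathrm{gap}(x)+\tfrac{\eta^2L}{2}\|x-x^\dagger\|^2+\eta\varepsilon
\le\big(1-\tfrac\eta2\big)\mathrm{gap}(x)+\eta\varepsilon .
$$

## 4 Lower bounds

In this section algorithms have access to a stronger oracle. A *maximization oracle* returns, for each $u$, a vector $g$ that maximizes $\langle g,u\rangle$ subject to $\Omega(g)\le1$. It clearly implements an exact test. Algorithms are deterministic and know nothing else about the norm, and $\tau=1$. We use Moreau's identity $\mathrm{prox}_\Omega(z)=z-\pi_K(z)$, where $\pi_K$ is the projection onto $K$.

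### 4.1 Known support

Telling an algorithm the support cannot make the problem easier than the case $d=s$. The next theorem shows that Corollary 1 is optimal there at high accuracy.

**Theorem 2.** *Let $s\ge2$ and $0<\varepsilon\le(Cs)^{-8}$. An algorithm that computes $\mathrm{prox}_\Omega(z)$ within $\varepsilon\|z\|$, for every $z$ and every absolute norm on $\mathbb R^s$, needs at least $cs\log(1/\varepsilon)$ calls to a maximization oracle in the worst case.*

We reduce from the following classical bound [14, 2]. Consider convex functions on $[-1,1]^r$ that are $1$-Lipschitz for the $\ell_\infty$ norm. For $\eta$ below an absolute constant, minimizing them within $\eta$ requires $cr\log(1/\eta)$ queries for a value and a subgradient.

*Proof.* Let $F$ be such a function, with $r=s-1$. At the price of one query, assume $F(0)=0$, so that $|F|\le1$. Put $\eta=10s\varepsilon^{1/4}$. On the cube, let
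$$
\bar F(v)=\max\{F(v),\ 2+4(\|v\|_\infty-1)/\eta\},
$$
and outside it let $\bar F$ equal the second expression. That expression dominates near the boundary, so $\bar F$ is convex and $(4/\eta)$-Lipschitz. It agrees with $F$ when $\|v\|_\infty\le1-\eta$. Hence every $\eta$-minimizer of $\bar F$ lies in the cube and is a $2\eta$-minimizer of $F$.

For $\omega\in\mathbb R^s$, set
$$
\chi(\omega)=\frac{\eta}{8r}\,\bar F(2r\omega_1-1,\dots,2r\omega_r-1).
$$
This function is convex and $1$-Lipschitz for $\ell_\infty$. On the probability simplex we have $|\chi|\le1$, and the argument of $\bar F$ covers the cube. Define the dual norm by
$$
\Omega^\circ(u)=\|u\|_1\big(4+\chi(|u|/\|u\|_1)\big).
$$
It is the maximum of $\langle a,|u|\rangle$ over the vectors
$$
a=(4+\chi(\omega)-\langle\xi,\omega\rangle)\mathbf 1+\xi\in[1,7]^s,
$$
where $\omega$ is in the simplex and $\xi\in\partial\chi(\omega)$. So $\Omega^\circ$ is an absolute norm, and so is its dual $\Omega$. The maximum is attained at $\omega=|u|/\|u\|_1$. One query to $F$ therefore simulates a maximization call.

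Take $z=\varepsilon^{-1/2}\mathbf 1$. Then $u^*=\pi_K(z)$ is nonnegative and lies on the boundary of $K$. With $\omega^*=u^*/\|u^*\|_1$, we have $\|u^*\|_1=1/(4+\chi(\omega^*))\ge\frac15$. Every $u\in K$ satisfies $\|u\|\le\frac13$, so $\|z-u^*\|\le\|z-u\|$ implies
$$
\|u^*\|_1\ge\langle\mathbf 1,u\rangle-\sqrt\varepsilon/18.
$$
The maximum of $\langle\mathbf 1,u\rangle$ on $K$ is $1/(4+\min\chi)$, the minimum being over the simplex. Hence $\chi(\omega^*)\le\min\chi+2\sqrt\varepsilon$.

The algorithm provides $\hat u$ with $\|\hat u-u^*\|_1\le s\sqrt\varepsilon$. Then $\hat\omega=|\hat u|/\|\hat u\|_1$ satisfies $\|\hat\omega-\omega^*\|_1\le10s\sqrt\varepsilon$, and so $\chi(\hat\omega)\le\min\chi+12s\sqrt\varepsilon$. The corresponding error in $\bar F$ is at most $96s^2\sqrt\varepsilon/\eta\le\eta$. We have thus minimized $F$ within $2\eta\le\varepsilon^{1/8}$, and the classical bound applies. $\square$

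### 4.2 Norms that are not absolute

Without the coordinatewise structure, sparsity of the answer does not remove the dimension.

**Theorem 3.** *For $d\ge3$, there are a point $z\in\mathbb R^d$ and a family of norms for which $\mathrm{prox}_\Omega(z)$ always has two nonzero entries, but computing it within $\|z\|/(2d+2)$ requires $d-2$ calls to a maximization oracle in the worst case.*

*Proof.* Index the coordinates by $0,\dots,d-1$. For $j\ge1$, consider the norm with dual ball
$$
K_j=\Big\{u:\ |u_0|+|u_i|\le1\ \text{ for }i\notin\{0,j\},\quad \Big|2u_0-\sum_{i\ge1}u_i\Big|\le1\Big\}.
$$
Let $z=(d+1)e_0$. The point $e_0+e_j$ belongs to $K_j$, and
$$
z-(e_0+e_j)=\Big(2e_0-\sum_{i\ge1}e_i\Big)+\sum_{i\notin\{0,j\}}(e_0+e_i)
$$
is a sum of normals of constraints that are tight there. The proximal point is therefore $de_0-e_j$. These points are $\sqrt2$ apart and the allowed error is $\frac12$, so the algorithm must determine $j$.

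Given a query $u$, choose an index $i\ge1$ maximizing $|u_i|$. Return the best of the vectors $\pm e_0\pm e_i$ and $\pm(2e_0-\sum_{l\ge1}e_l)$. This answer is correct for every $j\ne i$. Each call thus excludes at most one of the $d-1$ candidates. $\square$

## 5 Discussion

The number of active groups that must be found to solve a latent group lasso problem is controlled by the number of relevant variables, however the groups overlap. For the proximity operator of an absolute norm, not knowing the support costs only a constant factor in worst-case oracle complexity at high accuracy.

These are complexity results. The constant in Theorem 1 is large, the inner problem is solved by a general-purpose method, and we report no experiments. The parameter $s$ counts variables, and we do not know whether it can be replaced by the number of selected groups. Theorem 2 concerns the whole class of absolute norms. For unweighted groups, exact identification with a number of tests independent of $\varepsilon$ may be possible. Finally, we have not shown that the factor $\phi^{-2}$ is optimal. Some condition on the design is to be expected: for singleton groups and small $\tau$, the algorithm performs approximate sparse regression, which is hard for general designs [5].

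## Appendix: Computing the ellipsoid

We count operations on real numbers, including square roots and logarithms. At iteration $k$, let $U=\operatorname{span}\{\Psi g:g\in\mathcal A\}$ and $r=\dim U\le k$. An orthonormal basis of $U$ is updated in $O(nk)$ operations. An ellipsoid lies in $P_\gamma$ exactly when
$$
\langle\Psi g,m\rangle+\sigma\sqrt{(\Psi g)^T\Sigma\,\Psi g}\le\tau+\gamma\|g\|_1\qquad(g\in\mathcal A).
$$
These constraints involve only the component $m_U$ of $m$ in $U$ and the diagonal block $\Sigma_U$ of $\Sigma$. By Fischer's determinant inequality, $\Delta(\Sigma)\ge\Delta(\Sigma_U\oplus I)$. We may therefore take $m-y\in U$ and $\Sigma=X^2\oplus I$, with $X$ positive definite of order $r$. Step 1 becomes the convex problem
$$
\begin{aligned}
\text{minimize}\quad&\|m_U-y_U\|^2/\sigma^2+\operatorname{tr}X^2-r-2\log\det X\\
\text{subject to}\quad&\langle\Psi g,m_U\rangle+\sigma\|X\Psi g\|\le\tau+\gamma\|g\|_1\qquad(g\in\mathcal A).
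\end{aligned}
$$

Let $R=\|y\|/\sigma$, so that $8\le R\le2^{k+2}$. The pair $(0,I)$ is feasible and has cost at most $R^2$, so we may require $\|m_U\|\le2\|y\|$. We may also require $X\preceq I$, since lowering larger eigenvalues to $1$ preserves feasibility and reduces the cost. Averaging a feasible pair with $(0,I)$, giving the latter weight $t=1/(24R^2)$, increases the cost by at most $\frac1{24}$. At this price we may require $X\succeq tI$.

In the variables $(m_U/\sigma,X)$, the resulting domain has diameter at most $4R+\sqrt r$. It contains the ball of radius $\frac14$ about $(0,I/2)$, because $\gamma\|g\|_1\ge8\sigma\|\Psi g\|$. On this domain the objective lies between $0$ and $9R^2+2r\log(1/t)$. The ellipsoid method [14] therefore finds a feasible point within $\frac1{24}$ of the minimum in a number of operations polynomial in $k$ and $\log R$, hence polynomial in $k$. Forming $m$ and thresholding $\Psi^Tm$ take $O(nk+d)$ further operations, besides the product with $\Psi^T$.
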